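\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\title{A Short Proof of the Vertex Criterion for Homogeneous Forms in Two Interval Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short self-contained proof is given of a theorem of L.~Wang: a fixed-order family obtained by substituting two complex interval polynomials into a homogeneous form is Hurwitz stable if and only if 32 prescribed members are stable (16 for real interval polynomials). The proof observes that one Wronskian is multiaffine in four parameters, which extends an argument of Elsinger, Stefan and Welters for a single real interval polynomial. Neither Kharitonov's theorems nor any edge or vertex lemma is assumed. The fixed-order hypothesis is then weakened to the absence of the zero polynomial. A second short argument recovers the twelve-vertex formula for the worst-case sensitivity of a robustly stable loop with a strictly proper real interval plant of fixed order.

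Keywords: Robust Stability, Kharitonov's Theorem, Complex Interval Polynomials, Wronskian, Multiaffine Functions, Degree Drop, Sensitivity Functions.
\end{abstract}

\section{Introduction}

By Kharitonov's theorems \cite{Khar,Khar1}, four test polynomials decide the Hurwitz stability of a real interval family, and eight decide that of a complex one. Wang \cite[Theorems 1 and 2]{Wang} obtained a test of the same kind for the nonlinear families $F(u,v)$ of fixed order, where $F$ is a homogeneous form and $u,v$ are interval polynomials. His proof splits $F$ into linear factors. This leaves the difficulty in the families $u-zv$ with $z$ complex, which are in general not interval families. For real $u,v$ he quotes a sixteen-vertex theorem of Hollot and Tempo \cite{Holl}, and for complex $u,v$ he states the analogous lemma without proof. Both of Kharitonov's theorems are used as well. The usual routes to such lemmas are the edge theorem \cite{Bart} followed by a segment criterion \cite{Ran}, or a study of how an octagonal value set moves with the frequency, as in \cite[Lemma 9]{Wang}.

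For a single interval polynomial, several simpler proofs are available. Some use the rectangular value set \cite{Das,Min}, and others use the Hermite matrix or the Bezoutian \cite{Man,Will,Ols}. The closest to the present work is that of Elsinger, Stefan and Welters \cite{Els}, itself inspired by \cite{Will}. They treat one real interval polynomial. A member that vanishes at an imaginary point is replaced by a convex combination of the Kharitonov polynomials that vanishes there too, and the Wronskian of its real and imaginary parts is expanded bilinearly. That expansion uses the fact that the two parts vary independently, which fails for $u-zv$.

In this paper we show that this independence is not needed. It is enough that each parameter moves the frequency response along a fixed line in the complex plane, because the square of that parameter then cancels from the Wronskian. Wang's theorem, real and complex, follows from one identity at one frequency. There is no octagon, no reduction to edges, no frequency sweep and no case distinction on $z$. We assume only the fundamental theorem of algebra and the continuity of roots. The factorization is Wang's, the rectangle is from \cite{Das,Min}, and the replacement step with the Wronskian test is from \cite{Els}. What is added is the cancellation in (\ref{key}) below.

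Section 2 contains the whole proof. Sections 3 and 4 are supplements on degree drop, polynomial matrices and sensitivity functions. The $D$-stability and positive realness results of \cite{Wang} are not treated.

\section{Main Results}

Write $j=\sqrt{-1}$. Let $H$ be the set of Hurwitz stable polynomials, that is, the nonzero complex polynomials with no root in $\Re s\ge0$. A family has \emph{fixed order} if its members are nonzero and have the same degree. A complex interval family is a set
\[
\Delta=\Big\{\sum_{i=0}^n(\alpha_i+j\beta_i)s^i \;\Big|\; \alpha_i\in[\alpha_i^-,\alpha_i^+],\ \beta_i\in[\beta_i^-,\beta_i^+]\Big\}.
\]
It is real if all $\beta_i^\pm$ are zero. For $\delta\in\Delta$ and real $\omega$,
\begin{align*}
\Re\delta(j\omega)&=\alpha_0-\beta_1\omega-\alpha_2\omega^2+\beta_3\omega^3+\cdots,\\
\Im\delta(j\omega)&=\beta_0+\alpha_1\omega-\beta_2\omega^2-\alpha_3\omega^3+\cdots.
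\end{align*}
Fix a sign $\sigma\in\{+,-\}$. Each parameter occurs exactly once in these two sums, and its multiplier does not change sign on the half-line $\sigma\omega\ge0$. Choosing the endpoints that minimize, or maximize, every term gives real polynomials $R_0,R_1,I_0,I_1$, depending on $\sigma$, such that
\begin{equation}\label{rect}
R_0(\omega)\le\Re\delta(j\omega)\le R_1(\omega),\qquad
I_0(\omega)\le\Im\delta(j\omega)\le I_1(\omega)
\end{equation}
whenever $\delta\in\Delta$ and $\sigma\omega\ge0$. The \emph{Kharitonov polynomials} $K_1^\sigma,\dots,K_4^\sigma$ are the members of $\Delta$ whose values at $j\omega$ are
\[
R_0+jI_0,\qquad R_0+jI_1,\qquad R_1+jI_0,\qquad R_1+jI_1 .
\]
These are the eight polynomials listed in \cite{Wang}. For a real family the two signs give the same set of four.

For two interval families $\Delta_u,\Delta_v$, define the set of \emph{vertex pairs}
\[
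V=\{(K_i^{\sigma u},K_l^{\sigma v})\mid \sigma\in\{+,-\},\ i,l=1,2,3,4\}.
\]
It has at most 32 elements, and at most 16 if both families are real.

For a polynomial $p$, write $p(j\omega)=X(\omega)+jY(\omega)$ with $X,Y$ real, and define the Wronskian
\[
W_p(\omega)=XY'-X'Y=\Im\Big(\overline{p(j\omega)}\,\frac{d}{d\omega}p(j\omega)\Big).
\]
The first lemma is the classical monotonicity of the phase.

\begin{lemma}\label{phase}
If $p\in H$ and $\omega$ is real, then $W_p(\omega)\ge0$, with equality only if $p$ is constant.
\end{lemma}

\begin{proof}
Let $s_1,\dots,s_n$ be the roots of $p$. Logarithmic differentiation gives
\[
W_p(\omega)=|p(j\omega)|^2\,\Im\sum_{i=1}^n\frac{j}{j\omega-s_i}
=|p(j\omega)|^2\sum_{i=1}^n\frac{-\Re s_i}{|j\omega-s_i|^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{axis}
Let $a,b\in\mathbb C$ and $P=\{au+bv\mid u\in\Delta_u,\ v\in\Delta_v\}$. Suppose that $P$ does not contain the zero polynomial, and that $au+bv\in H$ for all $(u,v)\in V$. Then no member of $P$ has a root on the imaginary axis.
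\end{lemma}

\begin{proof}
Suppose that $au+bv\in P$ vanishes at $j\omega_0$. Take the bounds (\ref{rect}) for $\Delta_u$ and $\Delta_v$ with a sign $\sigma$ such that $\sigma\omega_0\ge0$. For $t\in[0,1]^4$ put
\begin{align*}
r_1&=(1-t_1)R_0^u+t_1R_1^u, & r_2&=(1-t_2)I_0^u+t_2I_1^u,\\
r_3&=(1-t_3)R_0^v+t_3R_1^v, & r_4&=(1-t_4)I_0^v+t_4I_1^v,
\end{align*}
and define the polynomial $p_t$ by
\[
p_t(j\omega)=\sum_{k=1}^4\mu_kr_k(\omega),\qquad (\mu_1,\mu_2,\mu_3,\mu_4)=(a,\,ja,\,b,\,jb).
\]
At a corner $e\in\{0,1\}^4$, the polynomial $p_e$ comes from a vertex pair, so $p_e\in H$. Every $p_t$ lies in $P$, since $P$ is convex. By (\ref{rect}) there is a point $t^*$ at which $r_1+jr_2$ and $r_3+jr_4$, evaluated at $\omega_0$, equal $u(j\omega_0)$ and $v(j\omega_0)$. Thus $p_{t^*}(j\omega_0)=0$.

Now
\begin{equation}\label{key}
W_{p_t}(\omega_0)=\sum_{k,l=1}^4\Im(\overline{\mu_k}\mu_l)\,r_k(\omega_0)\,r_l'(\omega_0),
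\end{equation}
and \emph{the terms with $k=l$ vanish}, because $|\mu_k|^2$ is real. Hence $W_{p_t}(\omega_0)$, like $p_t$ itself, is affine in each $t_k$ separately. Interpolating in one variable after another gives
\[
p_{t^*}=\sum_e\lambda_e\,p_e,\qquad 0=W_{p_{t^*}}(\omega_0)=\sum_e\lambda_e\,W_{p_e}(\omega_0),
\]
with the same weights $\lambda_e=\prod_{e_k=1}t_k^*\prod_{e_k=0}(1-t_k^*)\ge0$ in both sums. By Lemma \ref{phase}, every $p_e$ with $\lambda_e>0$ is constant. So $p_{t^*}$ is constant, and it vanishes at $j\omega_0$. This puts the zero polynomial in $P$, a contradiction.
\end{proof}

\begin{theorem}[Wang {\cite[Theorems 1 and 2]{Wang}}]\label{main}
Let $F(x,y)=\sum_{k=0}^mc_kx^ky^{m-k}$ with $c_k\in\mathbb C$. Suppose that the family
\[
F(\Delta_u,\Delta_v)=\{F(u,v)\mid u\in\Delta_u,\ v\in\Delta_v\}
\]
has fixed order. Then
\begin{equation}\label{equiv}
F(\Delta_u,\Delta_v)\subset H\iff F(u,v)\in H\ \text{ for all }(u,v)\in V.
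\end{equation}
\end{theorem}

\begin{proof}
Only the implication from right to left needs proof. Factoring $F(x,1)$ shows that $F$ is a nonzero constant times a product of linear forms $ax+by$. For each such form, $au+bv$ divides $F(u,v)$. It is therefore never the zero polynomial, and it is stable when $(u,v)\in V$. By Lemma \ref{axis}, no $F(u,v)$ has a root on the imaginary axis.

Since the order is fixed, the roots of $F(u,v)$ vary continuously with $(u,v)$. The number of roots in the right half-plane is thus constant on the connected set $\Delta_u\times\Delta_v$, and it is zero on $V$.
\end{proof}

\noindent Remark. Real families give the sixteen-vertex Theorem 1 of \cite{Wang}, and complex families give its Theorem 2. The results assumed there are special cases: $F=x$ gives both of Kharitonov's theorems, and $F=x-zy$ gives Lemmas 3 and 4 of \cite{Wang}.

\medskip
\noindent Example. The cancellation can be seen in $p=(s+1)+(1+j)(q_1s+q_0)$ with $q_0,q_1$ real. Here $X=1+q_0-q_1\omega$ and $Y=q_0+(1+q_1)\omega$, so both parameters enter both parts. Each of $XY'$ and $X'Y$ contains the term $-q_1^2\omega$, but their difference $W_p=1+q_0+q_1+2q_0q_1$ is multiaffine.

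\section{Some Extensions}

\subsection{Extension to Families with Degree Drop}

Lemma \ref{axis} makes no assumption on degrees. This allows the order of the family to vary. For a single interval polynomial, degree drop is treated in \cite{Her,Will,Els} in the real case and in \cite{Tok} in the complex case. As in \cite{Els}, we approach a given member along a segment from a vertex of full degree.

\begin{theorem}\label{drop}
The equivalence (\ref{equiv}) holds whenever $F(\Delta_u,\Delta_v)$ does not contain the zero polynomial.
\end{theorem}

\begin{proof}
Assume stability on $V$. Let $ax+by$ be a factor of $F$, let $P$ be as in Lemma \ref{axis}, and let $P_V\subset H$ consist of the members that come from $V$. It is enough to prove that $P\subset H$. By Lemma \ref{axis}, no member of $P$ has an imaginary root.

Let $n$ be the largest degree in $P$, and let $\ell(p)$ denote the coefficient of $s^n$ in $p$. In any interval family, the coefficients of $s^n$ in $K_1^+,\dots,K_4^+$ are the corners of the rectangle in which that coefficient varies. Hence $\ell(P)$ is the convex hull of $\ell(P_V)$. Given $p\in P$, we can therefore choose $k\in P_V$ with
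\[
\ell(k)\ne0,\qquad \Re\big(\overline{\ell(k)}\,\ell(p)\big)\ge0 .
\]
Indeed, if $\ell(p)\ne0$, some $k$ makes this real part positive. If $\ell(p)=0$, any $k$ of degree $n$ will do.

For $0\le\tau<1$ the polynomial $(1-\tau)k+\tau p\in P$ has degree $n$ and no imaginary root, so it is stable by continuity of roots. Every root of a nonzero limit of polynomials of degree $n$ is a limit of their roots (Hurwitz's theorem). Thus the roots of $p$ lie in $\Re s\le0$, and none is on the axis.
\end{proof}

\noindent Remark. The remaining hypothesis cannot be omitted. Take $F=x$, and let $\Delta_u$ consist of the constants in $[-1,1]$.

\subsection{Extension to Polynomial Matrices}

If $A,B$ are complex square matrices of the same size, then $\det(xA+yB)$ is a homogeneous form. Suppose that $\det(uA+vB)$ is never the zero polynomial on $\Delta_u\times\Delta_v$. By Theorem \ref{drop}, it is stable on $\Delta_u\times\Delta_v$ if and only if it is stable on $V$. This is \cite[Theorem 4]{Wang}, with a necessary nondegeneracy hypothesis made explicit.

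\section{Robust Sensitivity Functions}

The sensitivity theorem of \cite{Wang} uses only twelve of the sixteen vertex pairs. The zero exclusion behind it can also be proved at a single frequency.

Let $\Gamma_f$ be a real interval family of fixed order $n\ge1$, and let $\Gamma_g$ be a real interval family whose members have degree less than $n$. Number the Kharitonov polynomials of $\Gamma_g$ as $g_0,g_1,g_2,g_3$, going counterclockwise around the rectangle (\ref{rect}) for $\sigma=+$ from its upper right corner. Then $g_i$ maximizes $\Re(e^{-j\theta}g(j\omega))$ over $\Gamma_g$ for all $\omega\ge0$ and all $\theta$ in the quadrant $[i\pi/2,(i+1)\pi/2]$ modulo $2\pi$. Number $f_0,\dots,f_3$ in the same way. The twelve pairs of \cite{Wang} are those whose corners are not opposite:
\[
V_{12}=\{(g_i,f_l)\mid i-l\not\equiv2\pmod 4\}.
\]

\begin{lemma}\label{twelve}
Let $\Re z>0$, and suppose that $g+zf\in H$ for all $(g,f)\in V_{12}$. Then $(g+zf)(j\omega_0)\ne0$ for all $g\in\Gamma_g$, $f\in\Gamma_f$ and $\omega_0\ge0$.
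\end{lemma}

\begin{proof}
For $\omega\ge0$ put
\[
h_\theta(\omega)=\max_{g\in\Gamma_g,\,f\in\Gamma_f}\Re\big(e^{-j\theta}(g+zf)(j\omega)\big).
\]
Let $0=\theta_0<\dots<\theta_N=2\pi$ be the angles $\theta\in[0,2\pi]$ at which $\theta$ or $\theta-\arg z$ is a multiple of $\pi/2$. On $[\theta_\nu,\theta_{\nu+1}]$, each of $\theta$ and $\theta-\arg z$ stays in one closed quadrant. These two quadrants are not opposite, since $|\arg z|<\pi/2$. So a single pair in $V_{12}$ attains the maximum for all these $\theta$ and all $\omega\ge0$. Let $k_\nu=g+zf$ for this pair, and write $k_\nu(j\omega)=X+jY$. Then $h_\theta=X\cos\theta+Y\sin\theta$ on this interval. In particular $h_\theta$ is a polynomial in $\omega\ge 0$.

Put $\zeta_\nu=h_{\theta_\nu}(\omega_0)+jh'_{\theta_\nu}(\omega_0)$. Since $k_\nu$ is stable of degree $n\ge1$, expansion and Lemma \ref{phase} give
\[
\Im(\overline{\zeta_\nu}\,\zeta_{\nu+1})=\sin(\theta_{\nu+1}-\theta_\nu)\,W_{k_\nu}(\omega_0)>0 .
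\]
If some $g+zf$ vanished at $j\omega_0$, every $\zeta_\nu$ would have nonnegative real part. The arguments of the $\zeta_\nu$, taken in $[-\pi/2,\pi/2]$, would then increase strictly with $\nu$. This is impossible because $\zeta_N=\zeta_0$.
\end{proof}

Write $S_{g,f}=f/(f+g)$ and $\|S\|_\infty=\sup_{\omega\in\mathbb R}|S(j\omega)|$. The passage from a norm bound to a complex gain in the next proof follows \cite{Wang}.

\begin{theorem}[Wang {\cite[Theorem 5]{Wang}}]
Let $\Gamma_g,\Gamma_f$ be as above, and suppose that $g_i+f_i\in H$ for $i=0,1,2,3$. Then
\[
\max_{g\in\Gamma_g,\,f\in\Gamma_f}\|S_{g,f}\|_\infty=\max_{(g,f)\in V_{12}}\|S_{g,f}\|_\infty .
\]
\end{theorem}

\begin{proof}
The $g_i+f_i$ are the Kharitonov polynomials of the interval family $\Gamma_g+\Gamma_f$, so every $g+f$ is stable by Theorem \ref{main} with $F=x$. Let $M$ be the maximum on the right. We have $M\ge1$ because $S_{g,f}(\infty)=1$.

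Take any complex $\eta$ with $|\eta|<1/M$. For $(g,f)\in V_{12}$ and $0\le\tau\le1$, the polynomial
\[
g+(1+\tau\eta)f=(g+f)(1+\tau\eta S_{g,f})
\]
has degree $n$ and no imaginary root. It is stable at $\tau=0$, hence also at $\tau=1$. Lemma \ref{twelve} with $z=1+\eta$ now gives $1+\eta S_{g,f}(j\omega)\ne0$ for all $g\in\Gamma_g$, $f\in\Gamma_f$ and $\omega\ge0$. Since $\eta$ was arbitrary in its disc, $|S_{g,f}(j\omega)|\le M$. Negative frequencies follow by conjugation.
\end{proof}

\section{Conclusions}

The vertex criterion for a fixed-order homogeneous form in two interval polynomials comes down to two facts about the Wronskian of a linear factor. It is positive for nonconstant stable polynomials, and it is multiaffine on the cube spanned by the Kharitonov bounds. The same facts give the criterion under degree drop, provided the family does not contain the zero polynomial. Positivity of the Wronskian, applied once around the circle of directions, also gives the twelve-vertex sensitivity formula.

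\end{document}
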